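# Learning Hidden Markov Models from Long Sequences with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods learn a Hidden Markov Model (HMM) in polynomial time under a rank condition. If an $\epsilon$ fraction of the training sequences are outliers, however, their guarantee for sequences of length $t$ is lost once $t$ exceeds $1/\epsilon$. We give an algorithm whose squared Hellinger error is $\epsilon$ times a polynomial in the condition numbers and in $\log(nt/\epsilon)$, where $n$ is the number of observation symbols. The HMM need only obey the rank condition: it may fail to mix, and its probabilities may be zero or arbitrarily small. The running time is $\mathrm{poly}(n,t,1/\epsilon)\cdot n^{O(\log t/\log(1/\epsilon))}$, which is polynomial whenever $\epsilon\le n^{-c}$ or $\epsilon\le t^{-c}$ for a fixed $c>0$. For large alphabets, we prove that this exponent is optimal up to a constant among statistical query algorithms, even for well-conditioned HMMs with two hidden states.

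## 1 Introduction

Hsu, Kakade and Zhang (2008) showed that an HMM with full-rank transition and observation matrices can be learned from the first three symbols of each training sequence. Real data do not come exactly from an HMM, so they also discussed distributions that are merely $\epsilon$-close to one (their Section 4.2.3). Carrying a bias of $\epsilon$ through their analysis gives an error of order $t\epsilon$ on sequences of length $t$.

No method based on the first three symbols can avoid this loss. Take any HMM, and form a second one by replacing each observation with a new symbol with probability $\epsilon/3$. An $\epsilon$ fraction of outliers can make the triples of the first model identical to those of the second. Yet the two models are almost perfectly distinguishable once $t\gg1/\epsilon$.

Whole sequences contain enough information to avoid the loss, since minimum-distance estimators have error $O(\epsilon)$ at every length. The question is how much computation this takes. We determine the answer, up to a constant in the exponent, in two theorems.

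The first gives an algorithm that tolerates an outlier rate depending only polylogarithmically on $t$. Its Hellinger error has nearly the best possible dependence on $\epsilon$. It also tolerates any other small departure from the model, provided that no sequence has its probability reduced by more than a bounded factor. Its running time is polynomial, apart from a factor $n^{O(\log t/\log(1/\epsilon))}$.

The second shows that statistical query algorithms, which include ours, must pay this factor. It also shows that the positivity of the initial distribution, which is part of the rank condition, is essential. If one state is initially rare, then $n^{\Omega(\log t)}$ is needed even at a polynomially small outlier rate.

The main difficulty comes from rare events. A pattern that occurs about once per sequence must be learned to small relative error, while its effect on low-order moments is of order $1/t$ and is easily hidden by outliers. We address this in three steps.

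1. A rough spectral estimate determines an explicit linear space that contains, up to negligible error, the distribution of a window of consecutive observations.
2. Estimating this distribution is a robust mean estimation problem. Slow mixing adds variance in at most as many directions as there are hidden states, and errors in those directions do not affect prediction.
3. The estimate is accurate in a norm defined by a reference measure, which must cover every rare event without greatly exceeding the truth. We find such a measure by alternately shrinking it and repairing it from the data.

### 1.1 Related Work

Polynomial-time learning under the rank condition is due to Mossel and Roch (2006) and Hsu et al. (2008). Kulesza, Rao and Singh (2014) showed that spectral learning can fail badly when the rank is misspecified.

Robustness without computational constraints is well understood (Baraud, Birgé and Sart, 2017), and Lecestre (2023) treats ergodic HMMs. The closest work on computation is that of Rohatgi, Block, Huang, Krishnamurthy and Foster (2025). For general model classes, they show that next-token prediction objectives must amplify squared Hellinger misspecification by a factor $\Omega(t)$. For autoregressive linear models, they prove a hardness result and, over binary alphabets, improve the factor to $\lceil t/K\rceil$ in polynomial time for any constant $K$. Efficient robust estimators are known for fully observed models under further assumptions, such as balanced Bayesian networks (Cheng, Diakonikolas, Kane and Stewart, 2018) and mixing Markov chains (Leskelä and Dreveton, 2025). With a single hidden state, our problem is a form of learning from untrusted batches (Qiao and Valiant, 2018; Jain and Orlitsky, 2020).

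We use the filter stability theorem of Golowich, Moitra and Rohatgi (2022). That theorem approximates an HMM by a table of contexts whose size is exponential in a polynomial of the condition numbers. We never form this table.

Our mean estimator combines the filter of Diakonikolas et al. (2016) with the outlier removal of Dunagan and Vempala (2004). Treating the top eigenspace separately goes back to Lai, Rao and Vempala (2016). Refining an upper bound geometrically is familiar from robust covariance estimation (Cheng, Diakonikolas, Ge and Woodruff, 2019).

The lower bound follows the moment-matching approach of Diakonikolas, Kane and Stewart (2017), with a correlation argument as in Feldman et al. (2017). Matching moments by duality and hypercontractivity is an idea from the study of $k$-wise independence (O'Donnell and Zhao, 2018).

## 2 Preliminaries

### 2.1 Hidden Markov Models

The hidden states $h_s$ lie in $[m]$ and the observations $x_s$ lie in $[n]$, where $m\le n$. The parameters are $T_{ij}=\Pr[h_{s+1}=i\mid h_s=j]$, $O_{xj}=\Pr[x_s=x\mid h_s=j]$ and the initial distribution $\pi$. Put $A_x=T\,\mathrm{diag}(O_{x1},\dots,O_{xm})$. When the chain starts from a distribution $\varpi$, a string has probability

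$$P_\varpi(x_{1:\ell})=\mathbf 1^\top A_{x_\ell}\cdots A_{x_1}\varpi .$$

We write $P$ for the distribution $P_\pi$ on $[n]^t$, where $t\ge3$. We write $P_\varpi(\cdot\mid c)$ for the law of the symbol that follows a string $c$.

**Lemma 1** (Golowich, Moitra and Rohatgi, 2022). *There is an absolute constant $c_0>0$ with the following property. If $\|Ov\|_1\ge\gamma\|v\|_1$ for all $v$, then for every $\varpi$ and $\ell$,*

$$\sum_{c\in[n]^\ell}P_\varpi(c)\,\big\|P_\varpi(\cdot\mid c)-P_{\rm unif}(\cdot\mid c)\big\|_1\le m(1-c_0\gamma^4)^\ell .$$

Their theorem concerns posteriors of the hidden state and allows time-dependent transitions. The form above follows by taking the first transition to be the identity and applying $OT$ to both posteriors.

### 2.2 Notation

The Euclidean norm of a vector is $|u|$. For nonnegative functions on a finite set, $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For distributions, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $\frac12H^2\le \mathrm{TV}\le H$. For a measure $\mu$ and a function $e$ that vanishes off its support, $\|e\|_\mu^2=\sum e^2/\mu$. Inequalities between functions are pointwise, and constants in $O(\cdot)$ are absolute.

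### 2.3 Assumptions

**Condition 1** (Rank Condition). *Each of $\min_i\pi_i$, $\sigma_m(O)$ and $\sigma_m(T)$ is at least $\sigma>0$.*

Here $\sigma_m$ is the $m$th largest singular value. This is the condition of Hsu et al. in quantitative form. In terms of their matrix $P_{2,1}=OT\,\mathrm{diag}(\pi)O^\top$, one may take $\sigma=\sigma_m(P_{2,1})/m^{3/2}$. The condition implies that $m\le1/\sigma$, and that Lemma 1 applies with $\gamma=\sigma^{3/2}$.

The training sequences come from a distribution $D$ on $[n]^t$.

**Condition 2** (Contamination Condition). *$\mathrm{TV}(D,P)\le\epsilon$ and $D\ge\lambda P$, where $0<\epsilon\le1/2$ and $0<\lambda\le1$.*

The main example is the outlier model $D=(1-\epsilon)P+\epsilon B$ with $B$ arbitrary, for which we may take $\lambda=1/2$.

### 2.4 Learning Model

The learner knows $m,\sigma,\epsilon,\lambda$ and receives independent sequences from $D$. It returns a distribution on $[n]^t$, which need not be an HMM. Running time counts arithmetic operations.

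A *statistical query* (SQ) algorithm accesses $D$ only by asking for the means of functions $[n]^t\to[-1,1]$. It has *complexity* $Q$ if it asks at most $Q$ queries and tolerates an arbitrary error of up to $1/Q$ in each answer.

## 3 Linear Representations of Hidden Markov Models

Put $\Lambda=\ln(nt/\epsilon)$. In describing and analyzing the algorithm we assume

$$C_1\,\epsilon\,\Lambda^6\le\lambda\,\sigma^{C_1}\tag{1}$$

for a sufficiently large absolute constant $C_1$. When (1) fails, the error bound that we claim is trivial.

### 3.1 Definition

We start from a rough estimate of the parameters, obtained by standard methods in Appendix B.

**Lemma 2.** *There are an absolute constant $C_0$ and a polynomial-time algorithm that, with probability at least $0.95$, returns HMM parameters $\hat T,\hat O,\hat\pi$ with the following property. After relabeling the states, $\hat\pi$ and every column of $\hat T$ and $\hat O$ have $\ell_1$ error at most $\Delta=C_0\epsilon/\sigma^{C_0}$.*

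From now on we assume that this event holds. Set

$$L=\lceil \Lambda/(c_0\sigma^6)\rceil+1,\qquad b=\lfloor t/L\rfloor,\qquad \zeta=\epsilon/b,\qquad k=1+\left\lceil\frac{4\ln(t/\epsilon)}{\ln(1/\epsilon)}\right\rceil .$$

For $\ell=L-1$, the bound in Lemma 1 is at most $\epsilon/t$. If $t<L$, the rough estimate already has $\ell_1$ error at most $2L\Delta$ on whole sequences, and we return it. We therefore assume $b\ge1$.

A *window* is a string in $[n]^L$. Cut the first $bL$ symbols of a sequence into windows $z_1,\dots,z_b$. Under the HMM, let $y_s$ be the hidden state at the start of $z_s$, and let $P_i$ be the law of a window started in state $i$. Define

$$N_i=|\{s:y_s=i\}|,\qquad \nu_i=\mathbb E_P[N_i]/b,\qquad p=\sum_i\nu_iP_i .$$

Thus $p$ is the law of a randomly chosen window.

Let $T^0_{ij}=\max(\hat T_{ij}-\Delta,0)$, so that $T^0\le T$. Put $\hat A_x=T^0\,\mathrm{diag}(\hat O_{x1},\dots,\hat O_{xm})$. Choose a state $i$, a set $S\subseteq[L]$ with $|S|\le k$, and a triple $(a_s,i_s,j_s)\in[n]\times[m]^2$ for each $s\in S$. These choices define the nonnegative function

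$$x_{1:L}\mapsto \mathbf 1^\top K_L(x_L)\cdots K_1(x_1)e_i,\qquad K_s(x)=\begin{cases}\hat A_x&s\notin S,\\ \mathbf 1[x=a_s]\,e_{i_s}e_{j_s}^\top&s\in S.\end{cases}\tag{2}$$

Its total mass is at most $1$, because each $\sum_xK_s(x)$ is substochastic. Discard the zero functions, and normalize the others to distributions $f_1,\dots,f_d$. Then $d\le m(Lnm^2+1)^k$, and each $f_a$ can be evaluated and sampled by the usual forward and backward recursions. Write

$$\vec f=(f_1,\dots,f_d),\qquad \mu_*=\frac1d\sum_af_a,\qquad G=(d/\zeta)^3,\qquad J=2\ln(1+G).$$

By (1), $L\le1/\epsilon$, and hence $J=O(\Lambda^2)$.

A *reference measure* is a function $\mu\ge\zeta\mu_*$ with the same support as $\mu_*$. Given one, let $M_0=\sum_z\vec f(z)\vec f(z)^\top/\mu(z)$, and take any symmetric $M$ with

$$M_0+(\zeta/d)I\preceq M\preceq M_0+2(\zeta/d)I .$$

The associated *features* and *reconstruction map* are

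$$\phi(z)=M^{-1/2}\vec f(z)/\mu(z),\qquad (Ru)(z)=\mu(z)\langle u,\phi(z)\rangle ,$$

with $\phi=0$ off the support of $\mu_*$.

Finally, let $\bar o$ be the average of the columns of $\hat O$. Take the first window of a sequence from $D$, and replace each symbol independently, with probability $1/L$, by a draw from $\bar o$. We call the law of the result $\bar D$.

### 3.2 Basic Properties

The span of $f_1,\dots,f_d$ approximates the true window distributions far more accurately than the rough estimate does.

**Lemma 3** (Linear Representation). *For each $i$ there is a function $\tilde P_i=\langle\theta_i,\vec f\rangle$ with $\|\theta_i\|_\infty\le1$ and $\|P_i-\tilde P_i\|_{\bar D}\le\zeta$. In particular, $\|P_i-\tilde P_i\|_1\le\zeta$.*

An element of this span can be recovered from its feature means.

**Lemma 4** (Reconstruction). *For every reference measure $\mu$:*

1. *$\mu|\phi|\le\sqrt G\,\zeta\mu_*$, and so $|\phi|^2\le G$.*
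2. *$\|Ru\|_\mu^2=\sum\mu\langle u,\phi\rangle^2\le|u|^2$ for all $u$.*
3. *If $f=\langle\theta,\vec f\rangle$ and $\|\theta\|_\infty\le2$, then $\|R(\sum f\phi)-f\|_\mu\le4\sqrt\zeta$.*

The next lemma takes the place of a mixing assumption. Let $\mathcal H_s=(y_1,z_1,\dots,z_{s-1},y_s)$.

**Lemma 5** (Restart). *For every $F\ge0$ and every $s$,*

$$\mathbb E_P\Big[\sum_{r=s}^bF(y_r,z_r)\ \Big|\ \mathcal H_s\Big]\le\frac1\sigma\,\mathbb E_P\sum_{r=1}^bF(y_r,z_r).$$

*Consequently, $\mathbb E_P[N_i^2]\le2(b\nu_i)^2/\sigma$.*

### 3.3 Proofs

*Proof of Lemma 3.* Let $E_x=A_x-\hat A_x$. For each $j$, we have $\sum_{x,i}|E_x(i,j)|\le(m+2)\Delta\le3m\Delta$. Expand

$$P_i(x_{1:L})=\mathbf 1^\top(\hat A_{x_L}+E_{x_L})\cdots(\hat A_{x_1}+E_{x_1})e_i ,$$

and let $\tilde P_i$ be the sum of the terms with at most $k$ factors $E$. This is a combination of the functions (2) whose coefficients are products of entries of $E$. Hence $\|\theta_i\|_\infty\le1$.

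Define $\bar A_x(i,j)=T_{ij}\big((1-1/L)O_{xj}+\bar o(x)/L\big)$, and let $\bar P_i$ be the window law that these operators generate from state $i$. Conditions 1 and 2 give $\bar D\ge\lambda\sigma\bar P_i$. For a family of matrices $K=(K_x)$, put

$$[K]^2=\max_j\sum_{x,i}K_x(i,j)^2/\bar A_x(i,j).$$

We have $A\le\bar A/(1-1/L)$, so $[A]\le1+1/L$. Since $T^0\le T$, we also have $\hat A\le mL\bar A$. Therefore $|E|\le\max(A,\hat A)\le mL\bar A$ entrywise, and $[E]^2\le3m^2L\Delta$. By (1), $L[E]\le\epsilon^{1/4}$. In particular, $[\hat A]\le1+2/L$.

For any families $K^1,\dots,K^L$,

$$\big\|\mathbf 1^\top K^L_{x_L}\cdots K^1_{x_1}e_i\big\|_{\bar P_i}\le\prod_s[K^s].$$

To see this, apply Cauchy–Schwarz to the sum over hidden paths, and then sum out one time step at a time, starting from the last.

Group the terms of $P_i-\tilde P_i$ by the positions of their first $k+1$ factors $E$. Each group is a single product, with $E$ at those positions, $A$ after the last of them, and $\hat A$ elsewhere. Thus

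$$\|P_i-\tilde P_i\|_{\bar P_i}\le\binom L{k+1}[E]^{k+1}(1+2/L)^L\le e^2\epsilon^{(k+1)/4}.$$

By (1), $e^4/(\lambda\sigma)\le1/\epsilon$. It follows that $\|P_i-\tilde P_i\|_{\bar D}^2\le\epsilon^{(k-1)/2}\le(\epsilon/t)^2\le\zeta^2$. The $\ell_1$ bound follows by Cauchy–Schwarz. ∎

*Proof of Lemma 4.* The first claim follows from $|\vec f|\le d\mu_*$ and $M\succeq(\zeta/d)I$. The second follows from $\sum\mu\phi\phi^\top=M^{-1/2}M_0M^{-1/2}\preceq I$. For the third, $f=R(M^{1/2}\theta)$ and $\sum f\phi=M^{-1/2}M_0\theta$. The two vectors differ by $M^{-1/2}(M-M_0)\theta$, whose norm is at most $2\sqrt{\zeta/d}\,|\theta|\le4\sqrt\zeta$. ∎

*Proof of Lemma 5.* By the Markov property and time-homogeneity, the left side is at most $\max_j\mathbb E_P[\sum_{r=1}^bF(y_r,z_r)\mid y_1=j]$. Now use $\pi_j\ge\sigma$. For the second claim, apply the first to

$$N_i^2\le2\sum_s\mathbf 1[y_s=i]\sum_{r\ge s}\mathbf 1[y_r=i].\qquad∎$$

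## 4 Robust Learning of Hidden Markov Models

### 4.1 Algorithm

Every expectation below is estimated from fresh samples, as described in Appendix A.

> **Algorithm RobustHMM**
>
> 1. Compute $\hat T,\hat O,\hat\pi$ and $f_1,\dots,f_d$. Set $\mu=d\mu_*$.
> 2. Repeat $\lceil\log_{4/3}(d/\zeta)\rceil+1$ times:
>    - (a) Set $(\mu,\phi)\leftarrow\mathrm{Cover}(\mu)$.
>    - (b) Let $Z(x)=\frac1b\sum_{s=1}^b\phi(z_s)$ and $v=16/(\lambda b)$. Set $\hat p=R(\mathrm{Mean}(Z,v))$.
>    - (c) Set $\mu\leftarrow\mu/2+2|\hat p|+\zeta\mu_*$.
> 3. Return the following distribution $\hat P$. The first $L-1$ symbols follow the HMM $(\hat T,\hat O,\hat\pi)$. Each later symbol equals $x$ with probability proportional to $|\hat p(c,x)|$, where $c$ consists of the preceding $L-1$ symbols. If all these values vanish, the symbol is uniform.

The first subroutine raises $\mu$ where the data show that it is too small. It limits how much any one sequence can contribute.

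> **Cover$(\mu)$**
>
> Start with the *charge* function $g=0$ on windows, and repeat:
>
> 1. Call window $s$ of a sequence *admitted* if $\sum_{r\ne s}g(z_r)\le1$. Let
> $$W(z)=\frac1b\sum_s\Pr_D[z_s=z,\ s\text{ is admitted}]+\zeta\bar D(z).$$
> 2. Compute features $\phi$ for the current $\mu$, and estimate $\sum W\phi\phi^\top$ to within $1$ in operator norm. If the top eigenvalue of the estimate is at most $3$, return $(\mu,\phi)$.
> 3. Otherwise, let $u$ be a top unit eigenvector and put $a(z)=\langle u,\phi(z)\rangle^2/(bG)$. Set $\mu\leftarrow(1+a)\mu$ and $g\leftarrow g+a$.

Admission of a window depends only on the charges of the *other* windows in its sequence. For this reason a true rare event cannot exclude itself.

The second subroutine estimates a mean while allowing large variance in a few directions.

> **Mean$(Z,v)$**
>
> Start with weights $w(x)=1$ on sequences. Let $\hat\Sigma$ always denote an estimate of the current matrix $\Sigma=\mathbb E_D[wZZ^\top]$ with operator norm error at most $v/10$.
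>
> 1. While $\hat\Sigma$ has $8m$ orthonormal eigenvectors $u_j$ with eigenvalues $s_j\ge8v$, put $\tau=\sum_j\langle u_j,Z\rangle^2/s_j$ and set $w\leftarrow(1-8v\tau/G)w$.
> 2. Fix $\mathcal V$ to be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue at least $8v$. Let $Z_{\mathcal V}$ be the projection of $Z$ onto $\mathcal V$, and let $\hat S$ be the restriction of the quadratic form $vI+\hat\Sigma$ to $\mathcal V$.
> 3. Set $w=0$ wherever $Z_{\mathcal V}^\top\hat S^{-1}Z_{\mathcal V}>1/(8\epsilon)$, and recompute $\hat S$. Repeat this step until $\hat S_{\rm new}\succeq\hat S_{\rm old}/2$.
> 4. Return an estimate of $\mathbb E_D[wZ]$ with Euclidean error at most $\sqrt{\epsilon v}$.

### 4.2 Main Results

#### 4.2.1 Joint Probability Accuracy

**Theorem 6.** *There is an absolute constant $C$ such that the following holds under Conditions 1 and 2. RobustHMM uses at most*

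$$(t/\epsilon)^C\;n^{C\left(1+\frac{\ln t}{\ln(1/\epsilon)}\right)}$$

*samples and operations. With probability at least $0.9$, it returns a distribution $\hat P$ with*

$$H^2(P,\hat P)\le\frac{C\,\epsilon\,\ln^6(nt/\epsilon)}{\lambda\,\sigma^C}.$$

*The distribution $\hat P$ can be evaluated and sampled within the same time bound. The algorithm can be run as an SQ algorithm whose complexity obeys the same bound.*

For $\epsilon\le n^{-c}$, the running time is $\mathrm{poly}(n,t,1/\epsilon)\,t^{O(1/c)}$. Thus an outlier rate of $1/\mathrm{poly}(n,1/\sigma,\log t)$ can be tolerated in polynomial time, for any number of hidden states. For $\epsilon\le t^{-c}$, the running time is $\mathrm{poly}(n,t,1/\epsilon)\,n^{O(1/c)}$.

An error of $H^2=\Omega(\epsilon)$ is unavoidable. To see this, use the example in the introduction with replacement probability $\epsilon/t$. The second model is then a contaminated version of the first, at squared Hellinger distance $\Omega(\epsilon)$.

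The theorem has two limitations. In total variation it gives an error of order $\sqrt\epsilon$ rather than $\epsilon$. Also, the proof uses $D\ge\lambda P$ to ensure that the rare events of $P$ appear in the data, and we do not know whether the same running time is possible without this assumption.

#### 4.2.2 Optimality of the Running Time

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $t$ and all $n\ge t^{16}$. Consider HMMs with two hidden states and $\sigma_2(O),\sigma_2(T)\ge1/4$. Suppose that, for each such HMM in the relevant case below and every $D=(1-\epsilon)P+\epsilon B$, an SQ algorithm returns $\hat P$ with $\mathrm{TV}(\hat P,P)\le0.4$ with probability at least $2/3$.*

1. *If $\pi$ is uniform and $t^{-c}\le\epsilon\le c$, then its complexity is at least $n^{c\ln t/\ln(1/\epsilon)}$.*
2. *If $\pi$ is stationary with $\min_i\pi_i\ge1/t$, and $\epsilon=t^{-1/100}$, then its complexity is at least $n^{c\ln t}$.*

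The first part matches the exponent in Theorem 6. The second shows that a lower bound on $\pi$ is needed for that exponent. In both parts, the algorithm of Hsu et al. learns the same HMMs in polynomial time from clean data.

## 5 Proofs

The following table collects the notation used in Sections 5.1–5.3.

| Symbol | Meaning |
|---|---|
| $L,\ b,\ \zeta$ | window length, windows per sequence, $\epsilon/b$ |
| $P_i,\ \tilde P_i$ | window law from state $i$ and its linear approximation |
| $p=\sum_i\nu_iP_i$ | law of a random window |
| $\bar D$ | law of a perturbed first window of the data |
| $\mu,\ \phi,\ R$ | reference measure, features, reconstruction map |
| $G,\ J$ | $(d/\zeta)^3$ and $2\ln(1+G)$ |

### 5.1 Covering Rare Events

Suppose that a reference measure misses a small amount of the mass of $p$. The next lemma shows that Cover adds a comparable amount of mass, after which the features have bounded second moments under all of $p$.

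**Lemma 8.** *Let $\mu^0$ be a reference measure with $\sum(p-\mu^0)_+\le\delta$, where $\zeta\le\delta\le\sigma/(24bJ)$. Then $\mathrm{Cover}(\mu^0)$ stops after at most $bG$ updates. Its output satisfies $\mu\ge\mu^0$ and*

$$\sum(\mu-\mu^0)\le5\delta J,\qquad \sum p\,\phi\phi^\top\preceq\frac{16}\lambda I,\qquad\sum\bar D\,\phi\phi^\top\preceq\frac4\zeta I .$$

*Proof.* Consider the state after $\kappa bG$ updates, where $\kappa\le1$. By Lemma 4(1), every update has $a\le1/b$ and $\mu a\le\mu^0/b$. Hence $\mu\le(1+G)\mu^0$. Since $a\le2\ln(1+a)$, this gives $g\le J$ everywhere.

By Lemma 4(2), each update adds mass $\sum\mu a\le1/(bG)$. Therefore

$$\sum\mu^0g\le\sum(\mu-\mu^0)\le\kappa,\qquad\text{and so}\qquad\sum pg\le\kappa+\delta J.\tag{3}$$

Each update also has $\sum Wa\ge2/(bG)$. The total of $\sum Wa$ over all updates is thus at least $2\kappa$.

We now bound this total from above. For a sequence $x$, let $q(x)$ be the sum of $a(z_s)$ over all updates and all windows $s$ admitted at that update. Clearly $q(x)\le\sum_sg(z_s)$.

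We also have $q(x)\le J+2$. Indeed, just before the last update at which some window of $x$ was admitted, that window had charge at most $J$, and the others had total charge at most $1$. The update itself added at most $1$.

Since $\mathrm{TV}(D,P)\le\epsilon$, these two bounds give $\mathbb E_Dq\le b\sum pg+\epsilon(J+2)$. The term $\zeta\bar D$ in $W$ contributes $\zeta\sum\bar Dg\le\zeta J$ to the total. By (3),

$$2\kappa\le(\kappa+\delta J)+\zeta(J+2)+\zeta J .$$

Thus $\kappa\le5\delta J<1/2$. The loop therefore cannot reach $\lfloor bG\rfloor$ updates, and the bound on the added mass follows.

It remains to show that the final $W$ dominates a multiple of $p$. By (3), $\mathbb E_P\sum_sg(z_s)\le6b\delta J\le\sigma/4$. Define the events

$$\mathcal E_s=\Big\{\sum_{r<s}g(z_r)\le\tfrac12\Big\},\qquad\mathcal E'_s=\Big\{\sum_{r>s}g(z_r)\le\tfrac12\Big\}.$$

When both hold, window $s$ is admitted. Lemma 5 and Markov's inequality give $\Pr_P[\mathcal E'_s\mid\mathcal H_{s+1}]\ge1/2$.

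The first $s$ at which $\mathcal E_s$ fails is a stopping time for $(\mathcal H_s)$, and such an $s\le b$ exists with probability at most $\sigma/2$. Applying Lemma 5 at that time gives

$$\sum_s\Pr_P[y_s=i,\ \mathcal E_s\text{ fails}]\le\frac\sigma2\cdot\frac{b\nu_i}\sigma=\frac{b\nu_i}2 .$$

Consequently, for every window $z$,

$$\frac1b\sum_s\Pr_P[z_s=z,\ \mathcal E_s,\ \mathcal E'_s]\ge\frac1{2b}\sum_i\sum_s\Pr_P[y_s=i,\ \mathcal E_s]\,P_i(z)\ge\frac{p(z)}4 .$$

Because $D\ge\lambda P$, we obtain $W\ge\lambda p/4+\zeta\bar D$. The stopping rule gives $\sum W\phi\phi^\top\preceq4I$, which proves both matrix inequalities. ∎

### 5.2 Estimation Errors

**Lemma 9.** *Suppose that $|Z|^2\le G$, and that $\mathbb E_P\langle u,Z\rangle^2\le v|u|^2$ for all $u$ in some subspace $\mathcal U$ of codimension at most $m$. Then $\mathrm{Mean}(Z,v)$ makes $O(G/v+m\ln(2+G/v))$ updates. Its output $\hat Z$ satisfies, for all $u$,*

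$$\langle u,\hat Z-\mathbb E_PZ\rangle^2\le O\big(\epsilon m^2\ln(2+G/v)\big)\cdot\big(\mathbb E_P\langle u,Z\rangle^2+v|u|^2\big).$$

*Proof.* Call $\min(D,P)$ the good part of $D$, and call the rest the bad part. The bad part has mass at most $\epsilon$.

In step 1 we have $0\le\tau\le G/(8v)$, so the weights stay in $[0,1]$. Let $U$ have columns $u_j/\sqrt{s_j}$. Then $\|U\|^2\le1/(8v)$ and $\|U^\top\Sigma U-I\|\le1/8$. Hence $\mathbb E_D[w\tau]\ge7m$.

Expand $\tau=|U^\top Z|^2$ in an orthonormal basis of $\mathbb R^{8m}$, chosen so that $U$ maps $7m$ of the basis vectors into $\mathcal U$. The good part contributes at most $1/8$ along each of these vectors, and at most $9/8$ along each of the other $m$. Its total contribution to $\mathbb E_D[w\tau]$ is at most $2m$.

More than half of the mass removed by each update is therefore bad, and step 1 removes at most $2\epsilon$ in all. Each update removes at least $56mv/G$, which bounds the number of updates. Afterwards, $\dim\mathcal V<8m$, and $u^\top\Sigma u\le9v|u|^2$ for $u\perp\mathcal V$. This bound persists as $w$ decreases.

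In step 3, let $S$ be the restriction of $vI+\Sigma$ to $\mathcal V$. Then $0.9S\preceq\hat S\preceq1.1S$. By Markov's inequality, one pass removes mass at most $8\epsilon\,\mathrm{tr}(\hat S^{-1}S)\le72m\epsilon$.

We always have $S_{\rm new}\preceq S_{\rm old}$. If the loop continues, some direction has shrunk by a factor of at most $2/3$, and so $\det S_{\rm new}\le\frac23\det S_{\rm old}$. Since $vI\preceq S\preceq(v+G)I$, there are $O(m\ln(2+G/v))$ passes. Therefore

$$\|wD-P\|_1=O\big(\epsilon m^2\ln(2+G/v)\big).\tag{4}$$

At the end, every sequence of positive weight satisfies

$$Z_{\mathcal V}Z_{\mathcal V}^\top\preceq\hat S_{\rm old}/(8\epsilon)\preceq S_{\rm new}/(2\epsilon).$$

So the bad part contributes at most $S_{\rm new}/2$ to $S_{\rm new}$.

Let $n_D(u)$, $n_g(u)$ and $n_P(u)$ be the $L^2$ norms of $\langle u,Z\rangle$ under $wD$, $w\min(D,P)$ and $P$. Thus $n_g\le\min(n_D,n_P)$. Write $u=u'+u''$ with $u'\in\mathcal V$ and $u''\perp\mathcal V$. We have shown that

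$$n_D(u'')\le3\sqrt v\,|u|,\qquad n_D(u')^2\le2\big(v|u|^2+n_g(u')^2\big).$$

Also $n_g(u')\le n_P(u)+n_D(u'')$. Together these give $n_D(u)\le2n_P(u)+11\sqrt v\,|u|$. Finally, Cauchy–Schwarz gives

$$\Big(\sum(wD-P)\langle u,Z\rangle\Big)^2\le\|wD-P\|_1\big(n_D(u)^2+n_P(u)^2\big).$$

Combine this with (4) and the estimation error in step 4. ∎

We now apply this lemma to the windows of an HMM. The estimate is accurate for a mixture of the $P_i$ whose weights may differ from the $\nu_i$.

**Lemma 10.** *There is a number $\delta_0=O(m^2J\zeta/\lambda)$, with $\delta_0\ge2\zeta$, such that the following holds. Suppose that $\phi$ satisfies the two matrix inequalities of Lemma 8. Then step 2(b) of RobustHMM produces*

$$\hat p=p'+e+e',\qquad p'=\sum_i\nu_i'P_i,$$

*where $\nu_i/2\le\nu_i'\le3\nu_i/2$, $\ \|e\|_\mu^2\le\delta_0$ and $\|e'\|_1\le\delta_0$.*

*Proof.* Let $\bar\phi_i=\sum P_i\phi$. Under the HMM,

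$$Z=\sum_i\frac{N_i}b\,\bar\phi_i+\frac1b\sum_s\big(\phi(z_s)-\bar\phi_{y_s}\big).$$

The summands in the second term are martingale differences. That term therefore has second moment matrix at most $\frac1b\sum p\,\phi\phi^\top\preceq vI$. So Lemma 9 applies, with $\mathcal U$ the orthogonal complement of the $\bar\phi_i$. For general $u$, Lemma 5 gives

$$\mathbb E_P\langle u,Z\rangle^2\le2v|u|^2+\frac{4m}\sigma\sum_i\langle u,\nu_i\bar\phi_i\rangle^2 .$$

Since $\ln(2+G/v)=O(J)$, there is $\epsilon_1=O(\epsilon m^2J)$ such that, for all $u$,

$$\langle u,\hat Z-\mathbb E_PZ\rangle^2\le\epsilon_1v|u|^2+\frac{\epsilon_1m}\sigma\sum_i\langle u,\nu_i\bar\phi_i\rangle^2 .$$

If a vector $y$ satisfies $|\langle u,y\rangle|\le|Ku|$ for all $u$, then $y=K^\top y'$ for some $y'$ with $|y'|\le1$. Hence

$$\hat Z-\mathbb E_PZ=u_0+\sum_i\vartheta_i\nu_i\bar\phi_i,\qquad|u_0|^2\le\epsilon_1v,\qquad|\vartheta|^2\le\epsilon_1m/\sigma .$$

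By (1), $|\vartheta|\le1/2$. Put $\nu'_i=(1+\vartheta_i)\nu_i$. Since $\mathbb E_PZ=\sum_i\nu_i\bar\phi_i$, we get $\hat Z=\sum p'\phi+u_0$.

Let $\tilde p=\sum_i\nu'_i\tilde P_i$, $\ e'=\tilde p-p'$ and $e=\hat p-\tilde p$. Lemma 3 gives $\|e'\|_1\le\|e'\|_{\bar D}\le3\zeta/2$. By Cauchy–Schwarz and $\sum\bar D\phi\phi^\top\preceq(4/\zeta)I$, we have $|\sum e'\phi|\le3\sqrt\zeta$. Lemma 4, applied to $\tilde p$, now yields

$$\|e\|_\mu\le\sqrt{\epsilon_1v}+3\sqrt\zeta+4\sqrt\zeta .$$

This proves the lemma, because $\epsilon_1v=O(m^2J\zeta/\lambda)$. ∎

### 5.3 Proof of Theorem 6

We first show that the reference measure converges to within a constant factor of $p$, apart from a small amount of mass.

**Lemma 11.** *In the last round of RobustHMM, $H^2(|\hat p|,p')=O(\delta_0J)$, where $p'$ is as in Lemma 10.*

*Proof.* We claim that every round begins with $\sum(p-\mu)_+\le4\delta_0$. By (1), $4\delta_0\le\sigma/(24bJ)$, so the claim for a round lets us apply Lemmas 8 and 10 in that round.

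The claim holds initially, because $\tilde P_i\le d\mu_*$ and $\|P_i-\tilde P_i\|_1\le\zeta$. Suppose that it holds for some round. Let $\mu$ be the output of Cover in that round, and let $\mu^+$ be the result of step 2(c). Since $2|e|\le\mu/2+2e^2/\mu$,

$$p\le2p'\le2|\hat p|+2|e|+2|e'|\le\mu^++2e^2/\mu+2|e'| .$$

The last two terms have total mass at most $4\delta_0$, which proves the claim.

Next define the excess $X(\mu)=\sum(\mu-12p)_+$. From $2p'\le3p$ and $2|e|\le\mu/4+4e^2/\mu$, we get

$$\mu^+-12p\le\tfrac34(\mu-12p)+4e^2/\mu+2|e'|+\zeta\mu_* .$$

Thus $X(\mu^+)\le\frac34X(\mu)+7\delta_0$. Each call to Cover increases the excess by at most $20\delta_0J$, and the initial excess is at most $d$. The measure $\mu$ used in the last step 2(b) therefore has $X(\mu)=O(\delta_0J)$.

In that round,

$$H^2(|\hat p|,p')\le2\|e'\|_1+2H^2(|p'+e|,p')\le2\delta_0+2\sum\min\big(|e|,\,e^2/p'\big).$$

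Where $\mu\le24p$, we have $e^2/p'\le48e^2/\mu$. Where $\mu>24p$, we have

$$|e|\le\mu/2+e^2/\mu\le(\mu-12p)+e^2/\mu .$$

The last sum is therefore at most $48\delta_0+X(\mu)$. ∎

To pass from windows to sequences, we use a known subadditivity property of the Hellinger distance (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). We include the short proof.

**Lemma 12.** *For distributions $P$ and $Q$ on a finite product space,*

$$H^2(P,Q)\le10\sum_s\mathbb E_P\,H^2\big(P(\cdot\mid x_{<s}),Q(\cdot\mid x_{<s})\big).$$

*Proof.* Let $H_s^2$ be the $s$th conditional distance, and let $\rho_s=\sqrt{Q(x_{1:s})/P(x_{1:s})}$. Let $\tau$ be the first time at which $\rho_s>2$, or the last time if there is none. Under $P$, the conditional mean of $\rho_s$ given the past is $\rho_{s-1}(1-H_s^2/2)$. The two laws of the stopped prefix $x_{1:\tau}$ therefore have squared Hellinger distance

$$2(1-\mathbb E_P\rho_\tau)=\mathbb E_P\sum_{s\le\tau}\rho_{s-1}H_s^2\le2\sum_s\mathbb E_PH_s^2 .$$

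A prefix $y$ that is stopped early has $Q(y)>4P(y)$. Its completions contribute at most $P(y)+Q(y)\le5\big(\sqrt{Q(y)}-\sqrt{P(y)}\big)^2$ to $H^2(P,Q)$. ∎

*Proof of Theorem 6.* We may assume (1). Write a window as $(c,x)$ with $c\in[n]^{L-1}$, and write $p(c)$ and $p'(c)$ for marginals. Let $q(\cdot\mid c)$ be the conditional law used by $\hat P$.

For nonzero vectors $u$ and $u'$, we have $|u|\cdot\big|u/|u|-u'/|u'|\big|\le2|u-u'|$. The same bound holds when $u'=0$, with any unit vector in place of $u'/|u'|$. Apply this to $\sqrt{p'(c,\cdot)}$ and $\sqrt{|\hat p(c,\cdot)|}$. Lemma 11 then gives

$$\sum_cp'(c)\,H^2\big(p'(\cdot\mid c),q(\cdot\mid c)\big)\le4H^2(|\hat p|,p')=O(\delta_0J).$$

Up to normalization, $p'$ is the window law of the true HMM from some initial distribution. By Lemma 1, we may replace $p'(\cdot\mid c)$ with $P_{\rm unif}(\cdot\mid c)$ at an additional cost of $O(\epsilon/t)$. This is why the errors in the weights $\nu'$ are harmless. Since $p\le2p'$ and $\epsilon/t\le\delta_0$,

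$$\sum_cp(c)\,H^2\big(P_{\rm unif}(\cdot\mid c),q(\cdot\mid c)\big)=O(\delta_0J).\tag{5}$$

For $s\ge L$, the context $c_s=x_{s-L+1:s-1}$ starts from the state distribution $T^{s-L}\pi$. Every probability vector is at most $\pi/\sigma$ entrywise, so

$$\sum_{s=L}^tT^{s-L}\pi\le\sum_{j=0}^{b-1}T^{jL}\sum_{a=0}^{L-1}T^a\pi\le\frac L\sigma\sum_{j=0}^{b-1}T^{jL}\pi=\frac{Lb}\sigma\,\nu .$$

Hence the laws of the contexts $c_s$ sum to at most $(Lb/\sigma)\,p(c)$.

Lemma 1, applied conditionally on $x_{1:s-L}$, also gives

$$\mathbb E_PH^2\big(P(\cdot\mid x_{<s}),P_{\rm unif}(\cdot\mid c_s)\big)\le\epsilon/t .$$

On the first $L-1$ symbols, $\hat P$ has $\ell_1$ error at most $2L\Delta$. Treat these symbols as a single step in Lemma 12. Together with (5), this gives

$$H^2(P,\hat P)=O\Big(L\Delta+\epsilon+\frac{Lb\,\delta_0J}\sigma\Big)=O\Big(L\Delta+\frac{Lm^2J^2\epsilon}{\lambda\sigma}\Big).$$

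The stated bound follows from $L=O(\Lambda/\sigma^6)$, $J=O(\Lambda^2)$ and $m\le1/\sigma$. Appendix A bounds the running time and the failure probability. ∎

### 5.4 Proof of Theorem 7

The notation in this subsection is independent of that in Sections 3–5.3.

**The models.** Let $\beta_0$ be a sufficiently small absolute constant with $1/\beta_0$ an integer. Put $\beta=1/\lceil3/\epsilon\rceil$ in part 1, and $\beta=\beta_0$ in part 2. For small $c$ and large $t$, we have $\beta\le\beta_0$ and $t\ge\beta^{-200}$. We can then choose an integer $k\ge40$ such that $K=\beta^{-k}$ satisfies

$$K^{4.6}\le t\le K^{4.8}.$$

Put $\alpha=K^{2.2}/t$ and $r=\lfloor k/40\rfloor$.

The symbols in use are two *bits* and $N$ *words*, where $n/2\le N\le n-2$ and $\beta N$ is an integer. For each set $V$ of $\beta N$ words, define an HMM $P_V$ as follows.

- At each step the hidden state is kept with probability $1/2$. Otherwise it is redrawn, and equals $2$ with probability $\alpha$.
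- State 1 emits a uniformly random word with probability $20\beta^4$. Otherwise it emits a bit with mean $1/3$.
- State 2 emits a uniformly random word *from $V$* with probability $\beta^2$. Otherwise it emits a bit with mean $2/3$.

We have $\det T=1/2$ and $\|T\|\le\sqrt2$, so $\sigma_2(T)\ge1/4$. The rows of $O$ belonging to the bits show that $\sigma_2(O)\ge(1-\beta^2)/3\ge1/4$. The initial distribution is uniform in part 1, and is $(1-\alpha,\alpha)$ in part 2.

**Lemma 13.** *If $|V\cap V'|\le2\beta|V'|$, then $\mathrm{TV}(P_V,P_{V'})\ge0.98$.*

*Proof.* Consider the event that some $k$ consecutive symbols are all words in $V$.

Split the times after the first into blocks of length $k$. Under $P_V$, independently for each block, with probability $\alpha2^{-k}K^{-2}$ the state is redrawn to $2$ at the start, is kept throughout, and emits only words. The event therefore fails with probability at most $\exp(-K^{0.2}2^{-k}/(2k))\le0.01$.

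Under $P_{V'}$, a word in $V$ is emitted with probability $20\beta^5$ in state 1, and with probability at most $2\beta^3$ in either state. The expected time spent in state 2 is at most $1+t\alpha$. So the event has probability at most

$$t(20\beta^5)^k+k(1+t\alpha)(2\beta^3)^k\le20^kK^{-0.2}+2k2^kK^{-0.8}\le0.01 .\qquad∎$$

The *skeleton* of a run records the redraw times, the emitted bits and the positions of the words. Its law does not depend on $V$. We work with joint laws of the skeleton and the words. The learner sees only a function of these.

For a word $w_s$, let $u_s=\mathbf 1[w_s\in V]$. If the words are independent and uniform, then the $u_s$ are independent Bernoulli$(\beta)$ variables, and the functions

$$\chi_S^V=\prod_{s\in S}\frac{u_s-\beta}{\sqrt{\beta(1-\beta)}}$$

are orthonormal.

**Lemma 14.** *There are distributions $D_0$ and $D_V\ge(1-\epsilon)P_V$ with the following properties. They all have the same skeleton law. Given the skeleton, the words are independent and uniform under $D_0$, and*

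$$D_V/D_0=1+\sum_{|S|>r}\theta_S\chi_S^V ,$$

*where the coefficients $\theta_S$ depend only on the skeleton and satisfy $\theta_S^2\le\beta^{-|S|}$.*

*Proof.* The redraw times divide a run into segments. Given the skeleton, the states of the segments are independent. Let $\varrho_g$ be the posterior probability that segment $g$ has state 2, and let $j_g$ be its number of words. Relative to uniform words, the conditional density under $P_V$ is

$$\prod_g\Big(1-\varrho_g+\varrho_g\prod_{s\in g}u_s/\beta\Big),$$

where the inner product is over word positions.

In part 1, we bound the factor of the initial segment by $\beta^{-j_0}$, and let $F$ be the product of the other factors. In part 2, we let $F$ be the whole product and put $j_0=0$. In both cases, every segment that appears in $F$ has state 2 with prior probability $\alpha$.

The squared coefficient of $\chi^V_S$ in $F$ is at most $\beta^{-|S|}\prod_{g\text{ meeting }S}\varrho_g^2$. The part of $F$ of degrees $1,\dots,r$ therefore has squared $L^2$ norm at most $\beta^{-r}Y$, where

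$$Y=\prod_{g\text{ in }F}\big(1+2^{j_g}\varrho_g^2\big)-1 .$$

For a segment of length $\ell$, let $Q_1$ and $Q_2$ be the laws of its skeleton in the two states. Then

$$\mathbb E[2^{j_g}\varrho_g^2\mid\ell]\le2\alpha^2\sum2^{j_g}\frac{Q_2^2}{Q_1}\le2\alpha^2\Big(\frac{2\beta^4}{20\beta^4}+\frac32\Big)^\ell=2\alpha^2(1.6)^\ell .$$

The segments are independent given their lengths. The lengths are truncations of at most $t$ independent variables with $\Pr[\ell]=2^{-\ell}$, and $\sum_{\ell\ge1}0.8^\ell=4$. Hence

$$\mathbb EY\le(1+8\alpha^2)^t-1\le16t\alpha^2\le16K^{-0.2}.$$

In part 1, this bound also holds conditionally on the initial segment.

Let $f$ be a polynomial of degree at most $r$ in the $u_s$. Hypercontractivity gives $\|f\|_{L^4}\le(\sqrt3\,\beta^{-1/4})^r\|f\|_{L^2}$ (O'Donnell, 2014, Theorem 10.21). Combined with $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$, this yields $\|f\|_{L^2}\le\beta^{-r}\|f\|_{L^1}$. Therefore, with the skeleton fixed and the words uniform,

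$$|\mathbb E[(F-1)f]|\le\eta\,\|f\|_{L^1},\qquad\eta=\beta^{-2r}\sqrt Y .$$

By the Hahn–Banach theorem, there is a function $\Psi$ of the $u_s$, with $|\Psi|\le\eta$, such that $F-1-\Psi$ is orthogonal to every such $f$. We choose it without reference to $V$. The function $\tilde F=F-\Psi+\eta$ is at least $F$, has mean $1+\eta$, and has no terms of degrees $1,\dots,r$.

Take the true skeleton law with uniform words, and multiply it by $\beta^{-j_0}\tilde F$. The resulting measure dominates $P_V$, and its total mass is $\mathbb E[\beta^{-j_0}(1+\eta)]$. The bound on $\mathbb EY$ gives $\mathbb E\eta\le4K^{-0.05}$.

In part 2, the mass is at most $1+4K^{-0.05}\le1+\epsilon$. In part 1,

$$\mathbb E\beta^{-j_0}\le\sum_{\ell\ge1}2^{-\ell}(1+\beta)^\ell=\frac{1+\beta}{1-\beta},$$

and $K^{-0.05}\le\beta^2$, so the mass is at most $1+3\beta\le1+\epsilon$.

Normalize this measure to obtain $D_V$. Define $D_0$ in the same way, with $1+\eta$ in place of $\tilde F$. Given the skeleton, $D_V/D_0$ is a probability density. Hence $|\theta_S|\le\|\chi^V_S\|_\infty\le\beta^{-|S|/2}$. ∎

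*Proof of Theorem 7.* Let $V$ and $V'$ be independent and uniformly random, and put

$$\rho=\frac{|V\cap V'|/N-\beta^2}{\beta(1-\beta)} .$$

By Hoeffding's inequality for sampling without replacement, $|\rho|\le n^{-1/4}$ except with probability $2e^{-\beta\sqrt n/2}$. On this event, Lemma 13 applies.

Lemma 14 gives

$$\Gamma(V,V'):=\mathbb E_{D_0}\Big[\Big(\frac{D_V}{D_0}-1\Big)\Big(\frac{D_{V'}}{D_0}-1\Big)\Big]=\mathbb E_{D_0}\sum_{|S|>r}\theta_S^2\rho^{|S|}.$$

If $|\rho|\le n^{-1/4}$, then $t|\rho|/\beta\le n^{-1/8}$, and so $|\Gamma|\le2n^{-r/8}$. In every case, $|\Gamma|\le(2t)^t$. Since $n\ge t^{16}$, it follows that $\mathbb E\Gamma^2\le5n^{-r/4}$.

For a query $f$, let $\psi(V)=\mathbb E_{D_V}f-\mathbb E_{D_0}f$. Two applications of Cauchy–Schwarz give

$$\mathbb E\psi^2=\mathbb E_{D_0}\Big[f\cdot\mathbb E_V\Big[\psi(V)\Big(\frac{D_V}{D_0}-1\Big)\Big]\Big]\le\big(\mathbb E[\psi(V)\psi(V')\Gamma]\big)^{1/2}\le(\mathbb E\psi^2)^{1/2}(\mathbb E\Gamma^2)^{1/4}.$$

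Thus $\mathbb E\psi^2\le3n^{-r/8}$.

Now take an algorithm of complexity $Q\le n^{r/32}$, and fix its internal randomness. Answer each query with its mean under $D_0$. By Chebyshev's inequality and a union bound, all these answers are valid for $D_V$, except with probability $3Q^3n^{-r/8}\le0.1$ over $V$.

The output produced by these answers does not depend on $V$. Suppose that it is within $0.4$ of $P_V$ for a fraction $s$ of the sets $V$. The triangle inequality and Lemma 13 give $s^2\le2e^{-\beta\sqrt n/2}$, so $s\le0.1$.

The success probability, averaged over $V$, is therefore at most $0.2$. Since $r=\Omega(\ln t/\ln(1/\beta))$, both parts follow. ∎

## A Sample and Time Complexity

In this appendix, "polynomial" means polynomial in $d,n,t$ and $1/\epsilon$. By (1), this includes $1/\sigma$, $1/\lambda$, $L$ and $G$. By Lemmas 8 and 9, the algorithm makes polynomially many updates. We abort it if it exceeds those bounds.

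The functions $\mu,g,\phi$ and $w$ are stored as lists of updates. To evaluate $\mu$, $g$ or $\phi$ at a window $z$, compute $\vec f(z)$ and replay the updates at that single point. To evaluate $w$ at a sequence, compute $Z$ and do the same. Each evaluation takes polynomial time.

Every quantity to be estimated is the mean of a polynomially bounded function, and is needed only to inverse-polynomial accuracy. For expectations under $D$ and $\bar D$, the bound is $|\phi|^2\le G$. For the Gram matrix, we use

$$M_0=\mathbb E_{z\sim\mu_*}\big[\vec f\vec f^\top/(\mu\mu_*)\big],$$

whose integrand has norm at most $d^2/\zeta$. An estimate of $M_0$ with error at most $\zeta/(2d)$, plus $\frac{3\zeta}{2d}I$, is a valid choice of $M$.

By Hoeffding's inequality and a union bound, polynomially many fresh samples make all the estimates accurate with probability at least $0.95$. Together with Lemma 2, this gives success probability at least $0.9$. Every use of $D$ is the mean of a bounded function of a single sequence, so the algorithm is also an SQ algorithm.

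The final $\hat p$ is an explicit combination of $f_1,\dots,f_d$, so each conditional distribution of $\hat P$ can be computed in polynomial time. Finally, $d\le(n/\epsilon)^{O(k)}$ and $\epsilon^{-k}\le(t/\epsilon)^{O(1)}$. This gives the bound in Theorem 6.

## B A Rough Estimate of the Parameters

We use the stability of tensor decomposition by simultaneous diagonalization, in the following special case.

**Lemma 15** (Bhaskara, Charikar, Moitra and Vijayaraghavan, 2014, Theorem 2.3). *Let $U,V,W\in\mathbb R^{n'\times m}$ have columns of norm at most $1$ and $m$th singular values at least $s$. Suppose that the tensor $\sum_jU_j\otimes V_j\otimes W_j$ is given with entrywise error at most $\xi/\mathrm{poly}(n',1/s)$, where $\xi<1$. Then a randomized polynomial-time algorithm recovers each of its $m$ rank-one terms to within $\xi$, up to their order, with probability at least $0.99$.*

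*Proof of Lemma 2.* Hash the symbols independently and uniformly into $n'=\lceil400m^2/\sigma^2\rceil$ buckets, and let $O'$ be the resulting observation matrix. The entries of $O'^\top O'-O^\top O$ are nonnegative and have mean at most $1/n'$. With probability at least $0.99$, they sum to at most $\sigma^2/4$. In that case $\sigma_m(O')\ge\sigma/2$.

Conditioning on $h_2$ shows that the law of the first three hashed symbols is

$$\sum_j\big(O'\,\mathrm{diag}(\pi)\,T^\top\big)_j\otimes O'_j\otimes(O'T)_j .$$

All three factor matrices have $m$th singular value at least $\sigma^3/2$. The $j$th term has total mass $(T\pi)_j\ge\sigma^2$.

With probability at least $0.99$, polynomially many samples from $D$ determine the law of $(x_1,x_2,x_3)$ under $P$ to within $3\epsilon$ in $\ell_1$. Apply Lemma 15 to the hashed triples, normalize each rank-one term, and take its marginals. This gives $O'$ and $O'T$ with error $\epsilon\cdot\mathrm{poly}(1/\sigma)$. Both matrices have $m$th singular value at least $\sigma^2/2$, so we obtain their pseudo-inverses, and hence $T=O'^+(O'T)$, with error of the same form.

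Let $P'\in\mathbb R^{n\times n'}$ be the joint law of $x_1$ and the hash of $x_2$. Then $P'=O\,\mathrm{diag}(\pi)(O'T)^\top$, and so

$$O\,\mathrm{diag}(\pi)=P'\big((O'T)^+\big)^\top .$$

The entries of $P'$ sum to $1$ and are known to within $3\epsilon$ in total. We therefore obtain $O\,\mathrm{diag}(\pi)$ with total absolute error $\epsilon\cdot\mathrm{poly}(1/\sigma)$, whatever the value of $n$. Its column sums give $\pi$, and dividing by them gives $O$, because $\pi_i\ge\sigma$.

Finally, replace each estimated column, and the estimate of $\pi$, by a nearest probability vector in $\ell_1$. This at most doubles the error. ∎
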